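# NONDIFFERENTIABILITY OF FEASIBLE SELECTIONS IN SEMI-INFINITE AND INFINITE PROGRAMMING: LOWER BOUNDS VIA THE ESSENTIAL NORM OF THE CODERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Mordukhovich, and Parra identified the exact Lipschitzian bound of an infinite linear inequality system, perturbed in $l_\infty(T)$, with the norm of its coderivative, assuming bounded coefficients and the strong Slater condition. We determine how far this Lipschitzian stability falls short of differentiable stability. Let the strong Slater condition hold, and let the decision space be weakly compactly generated (for instance, separable or reflexive). Consider continuous feasible selections on a fixed ball of parameters whose nominal values approach a given feasible point. We compute the infimum of their defects of differentiability and show that, as the ball shrinks, it tends to the norm of the coderivative *modulo* $l_1(T)$. If no constraint is isolated, this limit is the whole exact Lipschitzian bound. For bounded coefficients in an arbitrary Banach space, a weaker lower estimate holds for all right-hand sides if and only if no infinite subfamily of the coefficients has a bounded linear right inverse. For bounded data in $\mathbb R^n$, we characterize the systems having a differentiable selection on the interior of their domain.

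**Key words.** semi-infinite and infinite programming, linear inequality systems, differentiable selections, coderivatives, finitely additive multipliers

**AMS subject classifications.** 90C34, 49J53, 49J50, 54C65, 46G05

## 1. Introduction

We study the feasible solution map

$$\mathcal F(p):=\{x\in X\mid \langle a_t^*,x\rangle\le b_t+p_t,\ t\in T\},\qquad p\in l_\infty(T),\tag{1.1}$$

with the following data.

- $X$ is a real Banach space, and $T$ is an infinite set.
- The coefficients $a_t^*\in X^*$ and the numbers $b_t\in\mathbb R$ are fixed. Neither family is assumed to be bounded unless we say so.
- The parameter space $l_\infty(T)$ carries the supremum norm, and the nominal parameter is $p=0$.

Cánovas, López, Mordukhovich, and Parra [2] proved that $\mathcal F$ is Lipschitz-like around $(0,\bar x)\in\operatorname{gph}\mathcal F$ exactly when the strong Slater condition (SSC) holds. For bounded coefficients they obtained

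$$\operatorname{lip}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|.\tag{1.2}$$

Boundedness was removed for reflexive $X$ in [3], and Ioffe [10] treated convex systems by another method. These results are notable because $l_\infty(T)$ is not Asplund: its poor differentiability properties do not affect the Lipschitzian theory.

Our goal is to find out whether this stability can be improved from Lipschitzian to differentiable. Can one choose $s(p)\in\mathcal F(p)$ differentiably on a fixed ball of parameters, with $s(0)$ as close to $\bar x$ as desired? For finite systems satisfying the SSC this is always possible. For infinite systems there is an obstruction, and the coderivative measures it. The coderivative takes its values in the space $l_\infty(T)^*$ of bounded finitely additive measures. Discarding the atoms of these measures gives an *essential norm* $\|D^*\mathcal F(0,\bar x)\|_{\rm ess}$.

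Let $\operatorname{ndf}_r\mathcal F(0,\bar x)$ be the infimum of the defects of differentiability of such selections on the ball of radius $r$ (Definition 2.2). Put

$$H_r:=\{y\in\mathcal F(0)\mid \langle a_t^*,y\rangle\le b_t-r\ \text{ for all but finitely many }t\}.\tag{1.3}$$

Our main result, Theorem 4.3, assumes that the SSC holds, that $X$ is weakly compactly generated, and that $r$ is smaller than the Slater margin. It states that

$$\operatorname{ndf}_r\mathcal F(0,\bar x)=\frac{\operatorname{dist}(\bar x;H_r)}{r},\qquad \lim_{r\downarrow0}\operatorname{ndf}_r\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|_{\rm ess}.\tag{1.4}$$

Under these assumptions, a differentiable selection must start in the closure of $H_r$. The points of $H_r$ already withstand the worst perturbation of all but finitely many constraints. For continuous systems indexed by a nondegenerate interval, the limit in (1.4) equals (1.2), so no part of the Lipschitzian bound can be smoothed away.

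Two further results concern bounded coefficients. Theorem 5.1 gives, in an arbitrary Banach space, the exact condition under which a lower estimate of this type holds for every $b$. Theorem 5.4 decides, for $X=\mathbb R^n$ and bounded $b$, when a differentiable selection exists on all of $\operatorname{int}(\operatorname{dom}\mathcal F)$.

Continuous and calm selections under metric regularity were obtained by Dontchev [6]. Smooth selections over finite-dimensional parameter spaces are studied in [9, 11, 13]. The closest work on the negative side concerns smooth bump functions and rough norms [1, 12]. In particular, the seminorm $\limsup_t|p_t|$ on $l_\infty$ is nowhere Gâteaux differentiable [14, Example 1.21]. For the one-variable system $x\le p_t$, the lack of a global differentiable selection is essentially the classical lack of smooth bumps on $l_\infty$.

We borrow from that theory the idea of advancing in directions that the derivative almost annihilates. Deville and Matheron [4] used it for vector-valued maps with uniformly continuous derivatives, under cotype assumptions. To obtain an exact constant for general systems, we combine it with a splitting property of finitely additive multipliers (Lemma 3.2). To our knowledge, this property, formula (1.4), and the characterizations in section 5 are new.

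Section 2 contains the definitions and the standard tools. Section 3 computes the essential norm and proves the splitting property. Section 4 establishes (1.4). Section 5 deals with general Banach spaces and with global selections.

Throughout, $e$ is the constant function $1$ on $T$, $\chi_M$ is the characteristic function of $M\subset T$, and $\delta_t$ is the Dirac measure at $t$. The letter $J$ always denotes a *finite* subset of $T$, and $\limsup_t c_t:=\inf_J\sup_{t\notin J}c_t$. Products, inequalities, and order intervals $[q,p]$ in $l_\infty(T)$ are understood pointwise. We write $U_r:=\{p\in l_\infty(T)\mid\|p\|<r\}$.

## 2. Basic definitions and preliminaries

The SSC at $p=0$ means that the *Slater margin*

$$r_0:=\sup_{x\in X}\inf_{t\in T}\big[b_t-\langle a_t^*,x\rangle\big]$$

belongs to $(0,\infty]$. If $0<r<r_0$, then $\mathcal F(-re)$ is nonempty and is contained in $\mathcal F(p)$ for all $p\in U_r$.

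The mapping $\mathcal F$ is *Lipschitz-like* around $(0,\bar x)$ with modulus $\ell$ if $\operatorname{dist}(x;\mathcal F(q))\le\ell\|p-q\|$ for all $p,q$ near $0$ and all $x\in\mathcal F(p)$ near $\bar x$. The infimum of these moduli is $\operatorname{lip}\mathcal F(0,\bar x)$. As the graph is convex, the *coderivative* is described by

$$p^*\in D^*\mathcal F(0,\bar x)(x^*)\iff\langle p^*,p\rangle\le\langle x^*,x-\bar x\rangle\ \text{ for all }(p,x)\in\operatorname{gph}\mathcal F.$$

Every $\mu\in l_\infty(T)^*$ is the sum of its *atomic part* $\mu_a:=\sum_t\mu(\{t\})\delta_t\in l_1(T)$ and its *diffuse part* $\mu_d$, which vanishes on finite sets. Put $\|\mu\|_{\rm ess}:=\|\mu_d\|$. If $\mu\ge0$, then $\mu_d(M)=\inf_J\mu(M\setminus J)$. We define

$$\|D^*\mathcal F(0,\bar x)\|_{\rm ess}:=\sup\big\{\|p^*\|_{\rm ess}\ \big|\ p^*\in D^*\mathcal F(0,\bar x)(x^*),\ \|x^*\|\le1\big\}.\tag{2.1}$$

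The same supremum with $\|p^*\|$ in place of $\|p^*\|_{\rm ess}$ is the norm in (1.2).

**Definition 2.1 (defect of differentiability).** Let $U\subset l_\infty(T)$ be open. The *defect* of $s\colon U\to X$ at $p\in U$ is

$$\operatorname{def}s(p):=\inf_D\ \sup_{\|h\|\le1}\ \limsup_{\tau\downarrow0}\frac{\|s(p+\tau h)-s(p)-\tau Dh\|}{\tau},$$

where $D$ runs over the bounded linear operators from $l_\infty(T)$ to $X$.

We call $s$ *differentiable* if it is continuous and has a bounded linear Gâteaux derivative at every point. Its defect is then zero. Taking $D=0$ shows that the defect never exceeds a local Lipschitz constant.

**Definition 2.2 (exact bound of nondifferentiability).** Let $\bar x\in\mathcal F(0)$ and $r>0$. Denote by $\operatorname{ndf}_r\mathcal F(0,\bar x)$ the infimum of all $\kappa\ge0$ such that, for every $\varepsilon>0$, some continuous $s\colon U_r\to X$ satisfies

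$$\|s(0)-\bar x\|\le\varepsilon,\qquad s(p)\in\mathcal F(p)\ \text{ and }\ \operatorname{def}s(p)\le\kappa\quad\text{for all }p\in U_r.$$

This number is nondecreasing in $r$. Its limit as $r\downarrow0$ is denoted by $\operatorname{ndf}\mathcal F(0,\bar x)$.

We do not require $s(0)=\bar x$, which makes our lower bounds stronger. The point $s(0)$ may be a strong Slater point, and $s$ may be constant near $0$. Hence a lower bound cannot be obtained by examining $s$ at the nominal parameter alone.

We use the following classical results.

- **Ekeland's principle** [7]. Let $f$ be continuous and bounded below on a complete metric space $(\Sigma,\varrho)$, and let $z_0\in\Sigma$. There is $\bar z$ such that $f(\bar z)+\varrho(z_0,\bar z)\le f(z_0)$ and $f(z)+\varrho(z,\bar z)>f(\bar z)$ for all $z\ne\bar z$.
- **Minimax theorem** [19]. Let $K$ be a nonempty compact convex set in a locally convex space, and let $C$ be nonempty and convex. If $f\colon K\times C\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_C\max_Kf=\max_K\inf_Cf$.
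- **Krein–Šmulian theorem** [8]. In the dual of a separable Banach space, every convex $w^*$-sequentially closed set is $w^*$-closed.
- **Talagrand's theorem** [17]. A Banach space that is *weakly compactly generated* (WCG), i.e., the closed span of a weakly compact set, is Lindelöf in its weak topology. All separable spaces and all reflexive spaces are WCG.
- **Rosenthal's lemma** [16], [5, Chapter I]. If $\{\mu_k\}$ is bounded in $l_\infty(\mathbb N)^*$ and $\eta>0$, there is an infinite $I\subset\mathbb N$ such that $|\mu_k|(I\setminus\{k\})\le\eta$ for all $k\in I$.

The next lemma is standard convex analysis. Its last assertion is (1.2), and the proof we include uses Robinson's argument [15].

**Lemma 2.3 (distance function and coderivative).** *Assume the SSC. Let $x_0\in\mathcal F(0)$ and $\varphi(p):=\operatorname{dist}(x_0;\mathcal F(p))$.*

(i) *The function $\varphi$ is convex and is continuous on $U_{r_0}$. For $0\le\rho<r_0$, the sets $\partial\varphi(q)$ with $\|q\|\le\rho$ are nonempty, $w^*$-compact, and uniformly bounded. They consist of nonpositive measures.*

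(ii) *Let $\mu\in l_\infty(T)^*$ and $\gamma\in\mathbb R$. If $\|x-x_0\|+\langle\mu,p\rangle\ge\gamma$ on $\operatorname{gph}\mathcal F$, then there is $x^*$ with $\|x^*\|\le1$ such that $\langle x^*,x_0-x\rangle+\langle\mu,p\rangle\ge\gamma$ on $\operatorname{gph}\mathcal F$.*

(iii) *$\partial\varphi(0)=\bigcup_{\|x^*\|\le1}D^*\mathcal F(0,x_0)(x^*)$.*

(iv) *$\operatorname{lip}\mathcal F(0,x_0)=\lim_{r\downarrow0}\varphi(-re)/r=\|D^*\mathcal F(0,x_0)\|$.*

*Proof.* The function $\varphi$ is convex, nonnegative, and nonincreasing. For $\rho<r<r_0$, it is bounded above on $U_r$ by $\varphi(-re)<\infty$. This gives (i).

Assertion (ii) is the minimax theorem on the product of the dual unit ball and $\operatorname{gph}\mathcal F$. Since $p^*\in\partial\varphi(0)$ means that $\langle p^*,p\rangle\le\|x-x_0\|$ on the graph, (iii) follows from (ii).

For $p^*\le0$ we have $\|p^*\|=\langle p^*,-e\rangle$. The second equality in (iv) therefore follows from (iii) and the formula

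$$\varphi'(0;h)=\max\{\langle p^*,h\rangle\mid p^*\in\partial\varphi(0)\}.\tag{2.2}$$

In the first equality, "$\ge$" holds by definition. For the converse, fix $y\in\mathcal F(-re)$. Take $p,q$ near $0$ and $x\in\mathcal F(p)$, and put $\lambda:=\|p-q\|/(r-\|p\|)\in[0,1]$. Since $(1-\lambda)p_t-\lambda r\le q_t$ for all $t$, we have $x+\lambda(y-x)\in\mathcal F(q)$. Hence $\operatorname{lip}\mathcal F(0,x_0)\le\|y-x_0\|/r$. ∎

## 3. Computing the essential norm and splitting multipliers

We first express the essential norm through the sets (1.3), which involve only the initial data.

**Proposition 3.1 (computing the essential norm).** *Let $X$ be any Banach space, assume the SSC, and let $\bar x\in\mathcal F(0)$. The function $d(r):=\operatorname{dist}(\bar x;H_r)$ is finite and convex on $[0,r_0)$, and*

$$\lim_{r\downarrow0}\frac{d(r)}r=\|D^*\mathcal F(0,\bar x)\|_{\rm ess}.$$

*Proof.* We have $H_r=\bigcup_J\mathcal F(-r\chi_{T\setminus J})\supset\mathcal F(-re)$, and the set $\{(r,y)\mid r\ge0,\ y\in H_r\}$ is convex. Thus $d$ is finite and convex on $[0,r_0)$, with $d(0)=0$. The limit in question exists and equals $\ell:=\inf_{0<r<r_0}d(r)/r$.

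Apply Lemma 2.3 with $x_0=\bar x$. If $p^*\in\partial\varphi(0)$ and $y\in\mathcal F(-r\chi_{T\setminus J})$, then

$$\|y-\bar x\|\ge\langle p^*,-r\chi_{T\setminus J}\rangle\ge r\|p^*\|_{\rm ess}.$$

So the essential norm is at most $\ell$.

Conversely, $\varphi(-r\chi_{T\setminus J})\ge d(r)\ge\ell r$ for every $J$. By (2.2), the $w^*$-compact sets

$$Q_J:=\{p^*\in\partial\varphi(0)\mid -p^*(T\setminus J)\ge\ell\}$$

are nonempty. They decrease as $J$ grows, so they have a common element $p^*$. It satisfies $\|p^*\|_{\rm ess}\ge\ell$. ∎

For the rest of this section, suppose that $\operatorname{gph}\mathcal F\neq\emptyset$. Consider the cone of linear inequalities valid on the graph:

$$\mathcal K:=\{(\mu,x^*,\beta)\mid\langle x^*,x\rangle\le\beta+\langle\mu,p\rangle\ \text{ for all }(p,x)\in\operatorname{gph}\mathcal F\}.$$

The extended Farkas lemma [2, Lemma 2.1], applied in $l_\infty(T)\times X$, says that

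$$\mathcal K=\operatorname{cl}^*\operatorname{cone}\big[\{(\delta_t,a_t^*,b_t)\mid t\in T\}\cup\{(0,0,1)\}\big].\tag{3.1}$$

In particular, all the multipliers $\mu$ occurring in $\mathcal K$ are nonnegative.

The next lemma shows that the diffuse part of a multiplier can be moved onto any one of infinitely many disjoint sets, without changing $x^*$ or $\beta$. Its use of generic sets that contain infinitely many prescribed intervals is familiar from the theory of meager filters [18].

**Lemma 3.2 (splitting of multipliers).** *Let $X$ be separable and $T=\mathbb N$. Given $(\mu,x^*,\beta)\in\mathcal K$ and $u\in l_\infty$, there are pairwise disjoint sets $M_k\subset\mathbb N$ and measures $\mu^k$, $k\in\mathbb N$, such that*

$$(\mu^k,x^*,\beta)\in\mathcal K,\qquad \mu^k_a=\mu_a,\qquad \mu^k_d(M_k)=\mu^k_d(\mathbb N)=\mu_d(\mathbb N),\qquad\langle\mu^k_d,u\rangle=\langle\mu_d,u\rangle.$$

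*Proof.* Let $E\subset l_\infty$ be the closed span of $c_0$, $e$, and $u$. It is separable. Let $\pi$ be the map that restricts the first entry of a triple to $E$. For $M\subset\mathbb N$, let $\mathcal K_M$ be the convex cone of those triples in $\mathcal K$ whose multiplier has no diffuse mass on $\mathbb N\setminus M$. Identifying subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$, put

$$\Gamma:=\{z\in E^*\times X^*\times\mathbb R\mid z\in\pi(\mathcal K_M)\text{ for a comeager family of sets }M\}.$$

This is a convex cone. It contains the images of the generators in (3.1), since these have no diffuse part.

We claim that $\Gamma$ is $w^*$-sequentially closed. Let $z_n=(\nu_n,x_n^*,\beta_n)\in\Gamma$ converge weak\* to $z=(\nu,\tilde x^*,\tilde\beta)$. Put

$$\lambda^n_t:=\langle\nu_n,\chi_{\{t\}}\rangle,\qquad\lambda_t:=\langle\nu,\chi_{\{t\}}\rangle.$$

These numbers are nonnegative, and $\lambda_t^n\to\lambda_t$ for each $t$. The sums $\sum_t\lambda^n_t\le\langle\nu_n,e\rangle$ are bounded, so $\sum_t\lambda_t<\infty$. Choose integers $i_n\to\infty$ slowly enough, and then $j_n>i_n$ large enough, that

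$$\eta_n:=\sum_{t\le i_n}|\lambda_t^n-\lambda_t|+\sum_{t>j_n}\lambda^n_t\longrightarrow0.$$

The sets $M$ that contain the integer interval $(i_n,j_n]$ for infinitely many $n$ form a dense $G_\delta$. Hence a comeager family of sets $M$ has this property and also satisfies $z_n\in\pi(\mathcal K_M)$ for every $n$.

Fix such an $M$, and choose $(\tilde\mu_n,x_n^*,\beta_n)\in\mathcal K_M$ with $\tilde\mu_n|_E=\nu_n$. The norms $\|\tilde\mu_n\|=\langle\nu_n,e\rangle$ are bounded. Let $\tilde\mu$ be a $w^*$-cluster point of $\tilde\mu_n$ along those $n$ for which $(i_n,j_n]\subset M$. Then $(\tilde\mu,\tilde x^*,\tilde\beta)$ lies in $\mathcal K$, and its image under $\pi$ is $z$. For these $n$ and any $i\in\mathbb N$,

$$\tilde\mu_n\big((i,\infty)\setminus M\big)=\sum_{t>i,\ t\notin M}\lambda_t^n\le\sum_{t>i}\lambda_t+\eta_n.$$

Consequently $\tilde\mu((i,\infty)\setminus M)\le\sum_{t>i}\lambda_t$. Letting $i\to\infty$ gives $\tilde\mu_d(\mathbb N\setminus M)=0$. Thus $z\in\pi(\mathcal K_M)$, and the claim follows.

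By the Krein–Šmulian theorem, $\Gamma$ is $w^*$-closed. Since $\pi$ is $w^*$-continuous, (3.1) yields $\pi(\mathcal K)\subset\Gamma$. So the family

$$\mathcal G:=\{M\mid\pi(\mu,x^*,\beta)\in\pi(\mathcal K_M)\}$$

is comeager. For each $k$, the map $f\mapsto f^{-1}(k)$ from $\mathbb N^{\mathbb N}$ to $\{0,1\}^{\mathbb N}$ is continuous and open, so the preimage of $\mathcal G$ is comeager. By Baire's theorem, some $f$ satisfies $M_k:=f^{-1}(k)\in\mathcal G$ for all $k$.

The sets $M_k$ are pairwise disjoint. Choose $(\mu^k,x^*,\beta)\in\mathcal K_{M_k}$ with $\mu^k=\mu$ on $E$. Agreement on $c_0$, $e$, and $u$ gives the remaining assertions. ∎

Call a continuous function $c\colon l_\infty(T)\to\mathbb R$ with $c(0)=0$ a *splitting gauge* if, for every $u$, there are pairwise disjoint sets $M_k\subset T$ such that

$$c(u+\tau\chi_{M_k})\ge c(u)+\tau\quad\text{for all }\tau>0,\ k\in\mathbb N.\tag{3.2}$$

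The simplest example is $c(u)=\limsup_{n}u_{t_n}$, where the indices $t_n$ are distinct. To verify (3.2), take a subsequence realizing the upper limit and divide it into infinitely many infinite parts.

**Corollary 3.3 (gauges generated by multipliers).** *Let $X$ be separable and $T=\mathbb N$. Let $(\mu,x^*,\beta)\in\mathcal K$ and $m:=\|\mu\|_{\rm ess}>0$. Then there is a splitting gauge $c$ such that*

$$\langle x^*,x\rangle\le\beta-\rho m\,c(u)\quad\text{whenever }u\ge0,\ \rho>0,\ x\in\mathcal F(-\rho u).\tag{3.3}$$

*Proof.* The set

$$K:=\{\nu\mid(\nu,x^*,\beta)\in\mathcal K,\ \nu_a=\mu_a,\ \nu(T)=\mu(T)\}$$

is nonempty and $w^*$-compact. For $\nu\in K$, the measure $\nu-\mu_a=\nu_d$ is nonnegative and has mass $m$. Therefore

$$c(u):=m^{-1}\max_{\nu\in K}\langle\nu-\mu_a,u\rangle$$

is $1$-Lipschitz and vanishes at $0$. Lemma 3.2, applied to a maximizing $\nu$, gives (3.2). If $u\ge0$, a maximizer satisfies $\langle\nu,u\rangle\ge m\,c(u)$, which gives (3.3). ∎

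## 4. The exact bound of nondifferentiability

The next lemma tightens the constraints step by step. At each step it uses a set of indices on which the approximate derivative has almost no effect.

**Lemma 4.1 (tightening constraints with little response).** *Let $c$ be a splitting gauge. Let $B\colon X\to Z$ be a bounded linear operator into a Banach space such that*

$$\inf_k\|BDh_k\|=0\tag{4.1}$$

*for every bounded linear $D\colon l_\infty(T)\to X$ and every bounded sequence $\{h_k\}\subset l_\infty(T)$ with pairwise disjoint supports. Let $s\colon U\to X$ be continuous with $\operatorname{def}s\le\kappa<\infty$ on the open set $U$. Suppose that $w\ge0$ and $[p-w,p]\subset U$. Then for every $\varepsilon>0$ there are $u\in[0,e]$ and $x\in X$ with*

$$c(u)\ge1,\qquad\|x-s(p)\|\le\kappa\|w\|+\varepsilon,\qquad\|B(s(p-uw)-x)\|\le\varepsilon.$$

*Proof.* Put $L:=\kappa\|w\|+\varepsilon$. On the closed set

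$$\Sigma:=\{z=(\theta,u,x)\in[0,1]\times l_\infty(T)\times X\mid 0\le u\le\theta e,\ c(u)\ge\theta\}$$

the map $R(z):=B(s(p-uw)-x)$ is continuous. Hence

$$\varrho(z,z'):=\max\Big\{|\theta-\theta'|,\ \|u-u'\|,\ \frac{\|x-x'\|}{L},\ \frac{\|R(z)-R(z')\|}{\varepsilon}\Big\}$$

is a complete metric on $\Sigma$. Apply Ekeland's principle to $f(z)=-\theta$ and $z_0=(0,0,s(p))$. We obtain $\bar z=(\bar\theta,\bar u,\bar y)$ with

$$\varrho(z_0,\bar z)\le\bar\theta,\qquad\varrho(z,\bar z)>\theta-\bar\theta\quad\text{for all }z\neq\bar z.\tag{4.2}$$

Since $R(z_0)=0$, the pair $(\bar u,\bar y)$ has the required properties provided that $\bar\theta=1$.

Suppose that $\bar\theta<1$, and put $q:=p-\bar uw$. Choose $D$ such that

$$\limsup_{\tau\downarrow0}\tau^{-1}\|s(q+\tau h)-s(q)-\tau Dh\|<L\quad\text{whenever }\|h\|\le\|w\|.$$

Take sets $M_k$ satisfying (3.2) at $\bar u$. By (4.1), there is $k$ for which $h:=-w\chi_{M_k}$ satisfies $\|BDh\|\le\varepsilon$. For a small $\tau\in(0,1-\bar\theta)$, the vector

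$$v:=s(q+\tau h)-s(q)-\tau Dh$$

has norm at most $L\tau$. The point $z:=(\bar\theta+\tau,\ \bar u+\tau\chi_{M_k},\ \bar y+v)$ belongs to $\Sigma$, and $R(z)-R(\bar z)=\tau BDh$. Thus $\varrho(z,\bar z)=\tau$, contrary to (4.2). ∎

Every functional $B=x^*\in X^*$ satisfies (4.1), because

$$\sum_k|\langle x^*,Dh_k\rangle|\le\|x^*\|\,\|D\|\sup_k\|h_k\|.$$

The matching upper estimate comes from an explicit selection.

**Lemma 4.2 (selections with a prescribed defect).** *Let $X$ be any Banach space. Let $0<r<r_0$, $\bar x\in\mathcal F(0)$, and $y\in H_r$. For every $\varepsilon>0$ there is a Lipschitz selection $s$ of $\mathcal F$ on $U_r$ with $\|s(0)-\bar x\|\le\varepsilon$ and $\operatorname{def}s\le\|y-\bar x\|/r$. If $y=\bar x$, then $s$ can be taken to be a $C^\infty$ function of finitely many coordinates of $p$.*

*Proof.* Take $\hat x\in\mathcal F(-re)$ and a nonempty $J$ with $y\in\mathcal F(-r\chi_{T\setminus J})$. For $\lambda\in(0,1)$ put

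$$x_\lambda:=(1-\lambda)\bar x+\lambda\hat x,\qquad y_\lambda:=(1-\lambda)y+\lambda\hat x,\qquad z(p):=x_\lambda+\frac{\|p\|}{r}(y_\lambda-x_\lambda).$$

For $p\in U_r$, the slack $b_t-\langle a_t^*,z(p)\rangle$ is at least $\lambda r$ for all $t$, and it is at least $\|p\|$ for $t\notin J$.

Let $\psi\colon l_\infty(T)\to[0,1]$ be a $C^\infty$ function of $(p_t)_{t\in J}$ such that $\psi(0)=1$ and $\psi(p)=0$ when $\max_{t\in J}|p_t|\ge\lambda r$. Then $z(p)\in\mathcal F(p)$ whenever $\psi(p)\ne0$. Since also $\hat x\in\mathcal F(p)$, the Lipschitz map

$$s(p):=\hat x+\psi(p)(z(p)-\hat x)$$

is a selection on $U_r$. Its value $s(0)=x_\lambda$ tends to $\bar x$ as $\lambda\downarrow0$. With $Dh:=\langle\psi'(p),h\rangle(z(p)-\hat x)$ we have

$$s(p+h)-s(p)-Dh=\psi(p+h)\big(z(p+h)-z(p)\big)+o(\|h\|),\tag{4.3}$$

which gives the bound on the defect. If $y=\bar x$, then $z$ is constant. ∎

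We can now prove the main result.

**Theorem 4.3 (computing the exact bound of nondifferentiability).** *Let $X$ be WCG, let system* (1.1) *satisfy the SSC at $p=0$, and let $\bar x\in\mathcal F(0)$. Then*

$$\operatorname{ndf}_r\mathcal F(0,\bar x)=\frac{\operatorname{dist}(\bar x;H_r)}{r}\quad\text{for }0<r<r_0,\tag{4.4}$$

*and*

$$\operatorname{ndf}\mathcal F(0,\bar x)=\|D^*\mathcal F(0,\bar x)\|_{\rm ess}.\tag{4.5}$$

*Proof.* By Proposition 3.1, (4.5) follows from (4.4). Lemma 4.2 gives "$\le$" in (4.4).

For the opposite inequality, let $s$ be a continuous selection on $U_r$ with $\operatorname{def}s\le\kappa<\infty$, and put $x_0:=s(0)$. We show that

$$d:=\operatorname{dist}(x_0;H_\rho)\le\kappa\rho\quad\text{for each }\rho\in(0,r).\tag{4.6}$$

This suffices: let $x_0\to\bar x$ and then $\rho\uparrow r$, using the continuity of the convex function $\rho\mapsto\operatorname{dist}(\bar x;H_\rho)$ on $(0,r_0)$. Fix $\rho$ and assume that $d>0$.

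*Step 1: reduction to countable $T$.* Fix $J$ and $n\in\mathbb N$. The closed ball of radius $(1-1/n)d$ about $x_0$ misses $\mathcal F(-\rho\chi_{T\setminus J})$. It is therefore covered by the weakly open sets

$$\{y\mid\langle a_t^*,y\rangle>b_t-\rho\chi_{T\setminus J}(t)\},\qquad t\in T.$$

By Talagrand's theorem, countably many of them suffice. Collect their indices, for all $n$, in a countable set $T(J)$.

Start with any countably infinite subset of $T$, adjoin $T(J)$ for each of its finite subsets $J$, and repeat countably many times. The union $T_0$ is countably infinite and contains $T(J)$ for every finite $J\subset T_0$. For the subsystem indexed by $T_0$, we thus still have

$$\operatorname{dist}\big(x_0;\mathcal F(-\rho\chi_{T\setminus J})\big)\ge d\quad\text{for all }J,\tag{4.7}$$

with $T_0$ in place of $T$. Embed $l_\infty(T_0)$ into $l_\infty(T)$ by extension by zero. The restriction of $s$ is a selection of the subsystem with defect at most $\kappa$, and the Slater margin has not decreased. We may therefore assume that $T=\mathbb N$.

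*Step 2: reduction to separable $X$.* The system factors through $X/\bigcap_t\ker a_t^*$. This quotient is generated by a weakly compact set whose points are separated by countably many functionals. That set is weakly metrizable, so the quotient is separable. Passing to the quotient preserves (4.7) and the Slater margin, and it does not increase the defect of $s$. We may therefore assume that $X$ is separable.

*Step 3: construction of a multiplier.* Let $\varphi(p):=\operatorname{dist}(x_0;\mathcal F(p))$ and $T_n:=\{t\in\mathbb N\mid t>n\}$. By Lemma 2.3(i), there is a bounded sequence $\mu_n\ge0$ with $-\mu_n\in\partial\varphi(-\rho\chi_{T_n})$. The subgradient inequality and (4.7) give

$$\|x-x_0\|+\langle\mu_n,p\rangle\ge d-\rho\mu_n(T_n)\ge d-\rho\mu_n(T_i)$$

for all $(p,x)\in\operatorname{gph}\mathcal F$ and $n\ge i$. Let $\mu$ be a $w^*$-cluster point of $\{\mu_n\}$, and put $m:=\|\mu\|_{\rm ess}=\lim_i\mu(T_i)$. Passing to the cluster point and then letting $i\to\infty$, we get

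$$\|x-x_0\|+\langle\mu,p\rangle\ge d-\rho m\quad\text{on }\operatorname{gph}\mathcal F.$$

The choice $(p,x)=(0,x_0)$ shows that $m>0$. By Lemma 2.3(ii), there is $x^*$ with $\|x^*\|\le1$ such that

$$(\mu,x^*,\beta)\in\mathcal K,\qquad\text{where }\beta:=\langle x^*,x_0\rangle-d+\rho m.$$

*Step 4: conclusion.* Let $c$ be the gauge from Corollary 3.3. Apply Lemma 4.1 with $B=x^*$, $p=0$, and $w=\rho e$. For every $\varepsilon>0$ we obtain $u\in[0,e]$ with $c(u)\ge1$ and

$$\langle x^*,s(-\rho u)\rangle\ge\langle x^*,x_0\rangle-\kappa\rho-2\varepsilon.$$

On the other hand, $s(-\rho u)\in\mathcal F(-\rho u)$, so (3.3) gives

$$\langle x^*,s(-\rho u)\rangle\le\beta-\rho m=\langle x^*,x_0\rangle-d.$$

Hence $d\le\kappa\rho+2\varepsilon$, which proves (4.6). ∎

The remainder in (4.3) is uniform in the direction $h$. So Theorem 4.3 is unchanged if the defect is measured in the Fréchet sense, or if only Lipschitz selections are admitted.

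**Corollary 4.4 (nominal values of differentiable selections).** *Let $X$ be WCG and $0<r<r_0$. The values $s(0)$ of the differentiable selections of $\mathcal F$ on $U_r$ form a dense subset of $\operatorname{cl}H_r$. The same is true for $C^\infty$ selections depending on finitely many coordinates.*

*Proof.* If $s$ is differentiable, (4.4) at $\bar x=s(0)$ gives $s(0)\in\operatorname{cl}H_r$. Density follows from the last assertion of Lemma 4.2. ∎

We say that (1.1) has *no isolated constraints* if every $w^*$-neighborhood of each pair $(a_t^*,b_t)$ contains $(a^*_{t'},b_{t'})$ for infinitely many $t'$. This holds when $T$ is a Hausdorff space without isolated points and the data are $w^*$-continuous in $t$.

**Corollary 4.5 (relationship with the exact Lipschitzian bound).** *Under the assumptions of Theorem* 4.3*, suppose that the system has no isolated constraints. Then*

$$\operatorname{ndf}\mathcal F(0,\bar x)=\operatorname{lip}\mathcal F(0,\bar x).$$

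*Proof.* In this case $H_r=\mathcal F(-re)$. Apply (4.4) and Lemma 2.3(iv). ∎

In general the two bounds differ. Nor can the essential norm be found by simply deleting the isolated constraints.

*Example* 4.6 (the effect of one isolated constraint). In the Euclidean plane, take $\bar x=0$ and the system

$$x_2-x_1\le p_0,\qquad x_1\le p_t\quad(t\in\mathbb N).$$

The point of $H_r=\{x\mid x_2\le x_1\le-r\}$ nearest to the origin is $(-r,-r)$, while the nearest point of $\mathcal F(-re)$ is $(-r,-2r)$. Hence $\operatorname{ndf}\mathcal F(0,0)=\sqrt2$ and $\operatorname{lip}\mathcal F(0,0)=\sqrt5$. Without the first constraint, both numbers equal $1$.

## 5. Characterizations in general Banach spaces and in $\mathbb R^n$

Some assumption on $X$ is needed in Theorem 4.3. The system $x_t\le p_t$ in $X=l_\infty(T)$ has the linear selection $s(p)=p$, although its essential norm at $(0,0)$ is $1$. For bounded coefficients, we show that a lower estimate survives unless the system contains a copy of this example.

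Assume from now on that the coefficients are bounded. Define $A\colon X\to l_\infty(T)$ by $Ax:=(\langle a_t^*,x\rangle)_{t\in T}$, so that $\|A\|=\sup_t\|a_t^*\|$.

**Theorem 5.1 (lower estimate in arbitrary Banach spaces).** *Let $X$ be a Banach space and let $\{a_t^*\}$ be bounded. The following are equivalent.*

(i) *There is no infinite $M\subset T$ with a bounded linear operator $E\colon l_\infty(M)\to X$ such that $\langle a_t^*,Eh\rangle=h_t$ for all $h\in l_\infty(M)$ and $t\in M$.*

(ii) *For every $b\in\mathbb R^T$, each continuous selection $s$ of $\mathcal F$ on an open set $U$ with $\operatorname{def}s\le\kappa<\infty$ satisfies*

$$\limsup_t\big[\langle a_t^*,s(p)\rangle-b_t-p_t+w_t\big]\le\kappa\|A\|\,\|w\|\tag{5.1}$$

*whenever $w\ge0$ and $[p-w,p]\subset U$.*

*Both conditions hold if $X$ contains no isomorphic copy of $l_\infty$.*

*Proof.* We first show that (i) implies (4.1) for $B=A$. Suppose instead that $\|ADh_k\|>\eta>0$ for all $k$. Define a bounded operator $V\colon l_\infty(\mathbb N)\to X$ by $V\xi:=D(\sum_k\xi_kh_k)$, where the sum is pointwise. Choose $t_k$ with $|\langle a_{t_k}^*,Dh_k\rangle|>\eta$, and put $\mu_k:=V^*a_{t_k}^*$. The sequence $\{\mu_k\}$ is bounded, and $|\mu_k(\{k\})|>\eta$.

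Rosenthal's lemma gives an infinite $I$ with $|\mu_k|(I\setminus\{k\})\le\eta/2$ for $k\in I$. In particular, the indices $t_k$, $k\in I$, are distinct. Consider the operator

$$S\xi:=(\langle\mu_k,\xi\rangle)_{k\in I}\quad\text{on }l_\infty(I).$$

It differs by at most $\eta/2$ in norm from a diagonal operator whose entries exceed $\eta$ in absolute value. Hence it is invertible. Then $E:=VS^{-1}$ contradicts (i) for $M=\{t_k\mid k\in I\}$.

To deduce (ii), let $\ell$ be the left-hand side of (5.1). Feasibility gives $\ell\le\|w\|$, and we may assume that $\ell>-\infty$. Choose distinct indices $t_n$ along which the bracket tends to $\ell$. Apply Lemma 4.1 with $B=A$ and $c(u)=\limsup_nu_{t_n}$. Since $s(p-uw)\in\mathcal F(p-uw)$, we obtain

$$\langle a_t^*,s(p)\rangle-b_t-p_t+u_tw_t\le\|A\|(\kappa\|w\|+\varepsilon)+\varepsilon\quad\text{for all }t.$$

Along a subsequence of $\{t_n\}$ we have $u_{t_n}\to1$. Passing to the limit and letting $\varepsilon\downarrow0$ proves (5.1).

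If (i) fails, put $b_t:=0$ on $M$ and $b_t:=1+\|A\|\|E\|$ elsewhere. Then $s(p):=E(p|_M)$ is a linear selection on $U_1$. It violates (5.1) for $p=0$, $w=e/2$, and $\kappa=0$.

Finally, an operator $E$ as in (i) satisfies $\|h\|\le\|A\|\|Eh\|$, so it embeds $l_\infty(M)$ into $X$. ∎

**Corollary 5.2 (coderivative criterion for smoothing).** *Suppose that the coefficients are bounded and satisfy condition* (i) *of Theorem* 5.1*, that the SSC holds, and that $\bar x\in\mathcal F(0)$. The following are equivalent.*

(i) *$\operatorname{ndf}\mathcal F(0,\bar x)=0$.*

(ii) *All values of $D^*\mathcal F(0,\bar x)$ are contained in $l_1(T)$.*

(iii) *$\limsup_t[\langle a_t^*,\bar x\rangle-b_t]<0$.*

(iv) *On some fixed ball $U_r$ there are $C^\infty$ selections with $s(0)$ arbitrarily close to $\bar x$.*

*If these conditions fail, then $\operatorname{ndf}\mathcal F(0,\bar x)\ge1/\|A\|$.*

*Proof.* Under (iii) we have $\bar x\in H_r$ for small $r>0$. Lemma 4.2 gives (i) and (iv), and Proposition 3.1 gives (ii).

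If (iii) fails, the upper limit is $0$. Then $\|A\|\|y-\bar x\|\ge r$ for all $y\in H_r$. Thus $A\ne0$, and (ii) fails by Proposition 3.1. For a selection as in Definition 2.2, estimate (5.1) with $p=0$ and $w=re/2$ gives

$$r/2-\|A\|\varepsilon\le\kappa\|A\|r/2.$$

Letting $\varepsilon\downarrow0$ yields $\kappa\ge1/\|A\|$, so (i) and (iv) fail as well. ∎

*Example* 5.3 (boundedness is needed in Theorem 5.1). The system $t^2x\le1+p_t$, $t\in\mathbb N$, in $X=\mathbb R$ has the polynomial selection $s(p)=-\frac14\sum_tp_t^2/t^2$ on all of $l_\infty$. Its defect is zero, but the left-hand side of (5.1) equals $1$ for $p=0$ and $w=2e$.

We finish with the global question for semi-infinite systems, where no nominal value is prescribed. For $X=\mathbb R^n$, write $a_t$ for $a_t^*$. Let $\Omega$ be the set of limits of sequences $\{a_{t_k}\}$ with distinct indices $t_k$. The span and the conic hull of the empty set are $\{0\}$.

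**Theorem 5.4 (global differentiable selections of semi-infinite systems).** *Let $X=\mathbb R^n$, and let $\{(a_t,b_t)\mid t\in T\}$ be bounded. The following are equivalent.*

(i) *$\mathcal F$ has a differentiable selection on $\operatorname{int}(\operatorname{dom}\mathcal F)$.*

(ii) *$\mathcal F$ has a $C^\infty$ selection on $\operatorname{int}(\operatorname{dom}\mathcal F)$.*

(iii) *There is a finite, possibly empty, set $J\subset T$ such that the vectors $a_j$, $j\in J$, are linearly independent and their span $W$ satisfies*

$$\Omega\subset W,\qquad W\cap\operatorname{cl}\operatorname{co}\{a_t\mid t\notin J\}\subset-\operatorname{cone}\{a_j\mid j\in J\}.\tag{5.2}$$

*Proof.* After translating the parameter, we may assume that $b=0$. By [2, Lemma 2.3], the convex set $U:=\operatorname{int}(\operatorname{dom}\mathcal F)$ consists of those $p$ that have a *strong Slater point*, i.e., a point $y$ with $\sup_t[\langle a_t,y\rangle-p_t]<0$. The implication (ii)⟹(i) is trivial.

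*Proof of* (i)⟹(iii). Let $s$ be a differentiable selection, let $p\in U$, and let $y$ be a strong Slater point for $p$. For small $\varepsilon>0$, the parameter $q:=Ay+\varepsilon e$ satisfies $q\le p$ and $[q,p]\subset U$. Apply (5.1) with $w=p-q$ and $\kappa=0$, and let $\varepsilon\downarrow0$. This gives

$$\limsup_t\langle a_t,s(p)-y\rangle\le0.\tag{5.3}$$

Strong Slater points are dense in $\mathcal F(p)$. Hence $s(p)$ minimizes $\langle a,\cdot\rangle$ over $\mathcal F(p)$ for every $a\in\Omega$.

Estimate (5.3) also gives $\limsup_t[\langle a_t,s(p)\rangle-p_t]<0$. Thus the active set

$$I(p):=\{t\mid\langle a_t,s(p)\rangle=p_t\}$$

is finite, and the other slacks are bounded away from zero. By continuity of $s$, we have $I(p')\subset I(p)$ for $p'$ near $p$.

For $t\in I(p)$, the nonnegative function $p'\mapsto p'_t-\langle a_t,s(p')\rangle$ vanishes at $p$. So its derivative there is zero, that is, $\langle a_t,s'(p)h\rangle=h_t$ for all $h$. It follows that the vectors $a_t$, $t\in I(p)$, are linearly independent.

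Near $s(p)$, the set $\mathcal F(p)$ coincides with the polyhedron defined by the active constraints. Therefore each $a\in\Omega$ has a unique representation

$$-a=\sum_{t\in I(p)}\lambda^a_t(p)\,a_t,\qquad\lambda_t^a(p)\ge0.$$

Extend $\lambda^a(p)$ by zero to $T$. Uniqueness and the inclusion $I(p')\subset I(p)$ show that $\lambda^a$ is locally constant. Hence it is constant on the connected set $U$.

Let $J$ be the union of the supports of $\lambda^a$ over $a\in\Omega$. Then $J\subset I(p)$ for every $p\in U$. So $J$ is finite, the vectors $a_j$ are independent, and $\Omega\subset W$.

Now let $v=\sum_{i\in J}\gamma_ia_i$ belong to $\operatorname{cl}\operatorname{co}\{a_t\mid t\notin J\}$. For $j\in J$ and $\varepsilon>0$, the parameter $p:=\chi_{\{j\}}+\varepsilon e$ lies in $U$, and

$$\gamma_j+\varepsilon\sum_{i\in J}\gamma_i=\langle v,s(p)\rangle\le\varepsilon.$$

Thus $\gamma_j\le0$, which proves (5.2).

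*Proof of* (iii)⟹(ii). Use the Euclidean norm, and put $Y:=W^\perp$. Choose a bounded linear $R\colon l_\infty(T)\to\mathbb R^n$ with $\langle a_j,Rp\rangle=p_j$ for $j\in J$. We look for a selection of the form $Rp+y(p)$ with $y(p)\in Y$. Put

$$g_t(p,y):=p_t-\langle a_t,Rp+y\rangle,\qquad t\notin J.$$

We claim that for each $p\in U$ there is $\hat y\in Y$ with $\inf_{t\notin J}g_t(p,\hat y)>0$. Otherwise, the minimax theorem gives a pair $(v,\beta)$ in the compact set $\operatorname{cl}\operatorname{co}\{(a_t,p_t)\mid t\notin J\}$ such that

$$\langle v,Rp+y\rangle\ge\beta\quad\text{for all }y\in Y.$$

Then $v\in W$. By (5.2), $v=-\sum_{j\in J}\lambda_ja_j$ with $\lambda_j\ge0$. A strong Slater point $\hat x$ for $p$ now gives the contradiction

$$\beta>\langle v,\hat x\rangle\ge-\sum_{j\in J}\lambda_jp_j=\langle v,Rp\rangle\ge\beta.$$

Let $\alpha_t$ be the norm of the orthogonal projection of $a_t$ onto $Y$. Since $\Omega\subset W$, only finitely many $\alpha_t$ exceed any given positive number. If $t\notin J$ and $\alpha_t=0$, then $g_t(p,y)$ does not depend on $y$ and is positive by the claim.

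Take a convex $C^\infty$ function $\omega\colon(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and tends to $\infty$ at $0$. Extend it by $\infty$ to $(-\infty,0]$, and define

$$\Phi(p,y):=\|y\|^2+\sum_{t\notin J,\ \alpha_t>0}\omega\big(g_t(p,y)/\alpha_t\big),\qquad(p,y)\in U\times Y.$$

Fix $p\in U$ and take $\hat y$ from the claim. There is $\gamma>0$ such that

$$g_t(p',y)\ge\gamma-\alpha_t\|y-\hat y\|$$

for all $t\notin J$, all $y\in Y$, and all $p'$ near $p$. Hence, for such $p'$ and for $y$ in a bounded set, all terms of the sum outside a fixed finite set vanish. It follows that $\{\Phi<\infty\}$ is open and that $\Phi$ is $C^\infty$ on this set.

The function $\Phi(p,\cdot)$ is proper, lower semicontinuous, and strongly convex. It has a unique minimizer $y(p)$, characterized by $\nabla_y\Phi(p,y)=0$. Since $\nabla^2_{yy}\Phi$ is positive definite, the implicit function theorem shows that $y(\cdot)$ is $C^\infty$. Thus $s(p):=Rp+y(p)$ is the required selection. ∎

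*Example* 5.5 (applying the global criterion). The system $-x\le p_0$, $x\le p_t$ $(t\in\mathbb N)$ satisfies (5.2) with $J=\{0\}$, and $s(p)=-p_0$ is a selection. After adding one more constraint $-x\le p_{-1}$, no set $J$ satisfies (5.2).

More generally, consider a system in $\mathbb R^n$ with bounded data and no isolated constraints. Then every $a_t$ belongs to $\Omega$, while (5.2) implies $\Omega\subset-\operatorname{cone}\{a_j\mid j\in J\}$. Linear independence forces $J=\emptyset$. Hence such a system has a differentiable selection on $\operatorname{int}(\operatorname{dom}\mathcal F)$ only if all its coefficients vanish.

*Remark* 5.6 (scope of the exact formula). For bounded coefficients and under the SSC, Corollary 5.2 shows that the two sides of (4.5) vanish together whenever $X$ contains no copy of $l_\infty$. We have proved their equality for WCG spaces, and we do not know whether it extends to all spaces without a copy of $l_\infty$.
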